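# Exact Asymptotics of Orthogonal Matching Pursuit and Forward Thresholding Pursuit for Gaussian Sparse Recovery at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pursuit methods alternate between thresholding and a least-squares fit on the selected support. We determine their exact behavior when the sparsity, the number of measurements $m$ and the dimension $n$ are proportional, for a Gaussian sensing matrix and a bounded signal whose entries have a limiting distribution. The results cover orthogonal matching pursuit (OMP) and thresholding pursuit with continuation in its forward form, which has no deletion step and no descent check. We represent these algorithms exactly by Brownian particles with selection. When each iteration adds $o(n)$ indices, the trajectory converges to the unique solution of a free boundary problem for one Brownian motion. For noiseless data, this solution determines a number $t_*\le\delta=\lim m/n$. If $t_*<\delta$, then with probability tending to one OMP recovers the signal exactly after $(t_*+o(1))n$ iterations. If $t_*=\delta$, it fails to do so within $(1-c)m$ iterations for every $c>0$. We also prove an explicit state evolution for any fixed number of iterations of geometric continuation or stagewise OMP.

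## 1. Introduction

The task of sparse recovery is to reconstruct a vector $x\in\mathbb R^n$ with $s$ nonzero entries from
$$b=Ax+\epsilon,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $\epsilon$ is noise. Solvers are usually compared by plotting their success rates against $m/n$ and $s/n$ for Gaussian $A$. For convex methods the limits of such experiments are known: Donoho and Tanner [7] located the phase transition of $\ell_1$ minimization, and Bayati and Montanari [2] computed the risk of the Lasso.

Greedy methods select indices by their correlation with the residual and then refit by least squares. OMP [14] adds one index per iteration, and stagewise OMP (StOMP) [8] adds all indices above a threshold. Wu, Dong and Yin [19] recently combined this refitting with $\ell_{1-2}$ thresholding and a decreasing regularization parameter. Their method, ITP-C, needs no sparsity input and shows favorable empirical transitions. Its recovery theorem, however, assumes an iterate that is already close to $x$. This raises the question of what determines the transition of a pursuit method with continuation that starts from zero.

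To our knowledge the answer has been unknown even for OMP. The analyses of Tropp and Gilbert [18] and Fletcher and Rangan [10] require that no wrong index is selected. They need $m$ of order $s\log n$, which excludes $s\propto n$. Zhang [20] allows wrong selections, but his restricted isometry condition is only sufficient. The benefit of decaying amplitudes has been quantified through coherence [11, 15], and the large-system predictions for StOMP in [8] are partly heuristic. Rigorous state evolution, as in [12, 16], treats first-order methods over a bounded number of iterations. OMP at linear sparsity makes order $n$ discontinuous selections, each followed by a linear solve.

We answer the question for the forward form of the iteration, assuming a Gaussian matrix and a bounded signal. Let $X$ have the limiting law of the signal entries and let $B$ be an independent Brownian motion. In the limit, the rescaled correlation of a typical column with the residual is
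$$Y_\tau=M(\tau)X+B_\tau,$$
where $1/\tau$ is the relative squared residual. The column is selected when $|Y_\tau|$ first reaches a barrier $a(\tau)$. Two identities, (2.1) and (2.2) below, determine $M$ and $a$ uniquely.

Theorem 4.5 proves this description, with or without noise, for every continuation rule that admits $o(n)$ indices per iteration. Theorem 4.6 turns it into a criterion for exact recovery and gives the limiting number of OMP iterations. Corollary 3.2 covers StOMP and geometric continuation. The deletion step and the descent check of ITP-C are not covered.

Several ingredients have precedents. The conditioning argument is of the type introduced by Bolthausen [3]. Fletcher and Rangan [10] found Brownian motion in the correlations of null columns along an error-free run of OMP. Finding a barrier with a prescribed absorption law is the inverse first-passage problem [9]. Related free boundaries arise from particle systems with selection [5], and identifying the limit through the order of removal is close to the weak formulation in [1].

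Our main difficulty is uniqueness. Absorbed particles accelerate the survivors, as in the supercooled Stefan problem [6], and they do so at a rate that depends on the survivor's amplitude. We handle this with a weighted, averaged version of Tanaka's estimate for reflected paths [17], which requires no smoothness of the barrier.

Section 2 states the model and the limit problem. Section 3 gives the algorithm and its particle representation. Section 4 proves convergence and the recovery criterion. Section 5 examines the two phases, and Section 6 concludes.

## 2. Preliminaries

We write $A_i$ for a column, $A_T$ for a column submatrix, $\|\cdot\|$ for the Euclidean or operator norm, and $T^*=\operatorname{supp}(x)$. "With high probability" means with probability tending to one as $n\to\infty$. The positive constants $c,C$ may change from line to line. The following assumption holds throughout.

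**Assumption 2.1.** The entries of $A$ are independent $\mathcal N(0,1/m)$, and $m/n\to\delta\in(0,1)$. The noise is independent of $A$ and has law $\mathcal N(0,\sigma^2I)$, with $\sigma\ge0$ fixed. The signal is deterministic, $\|x\|_\infty\le R$, and the empirical law of its entries converges weakly to a law $\pi$ that is not concentrated at zero.

Let $X\sim\pi$, let $B$ be an independent standard Brownian motion, and set
$$\nu=\delta\sigma^2,\qquad \kappa=\sqrt{\delta(\mathbb EX^2+\nu)}.$$
We write $\mathbb P_x,\mathbb E_x$ when $X$ is fixed at a scalar value $x\in[-R,R]$, called the *type*.

**Definition 2.2.** Let $M:[1,\bar\tau)\to\mathbb R$ be continuous and $a:[1,\bar\tau)\to(0,\infty]$ lower semicontinuous. Put
$$Y_\tau=M(\tau)X+B_\tau,\qquad S=\inf\{\tau\in[1,\bar\tau):|Y_\tau|\ge a(\tau)\},$$
$$t(\tau)=\mathbb P(S\le\tau),\qquad V(\tau)=\nu+\mathbb E[X^2;S>\tau].$$
The pair $(M,a)$ is a *solution* if, for all $\tau\in[1,\bar\tau)$,
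$$\mathbb E[Y_S^2;S\le\tau]=\int_1^\tau(\delta-t(s))\,ds,\tag{2.1}$$
$$\nu M(\tau)+\mathbb E[XY_\tau;S>\tau]=\kappa.\tag{2.2}$$

Two facts will control the last iterations.

**Lemma 2.3.** Let $\alpha_+=2+\delta^{-1/2}$. For every $c>0$ there is $\alpha_->0$ such that, with high probability, $\|A\|\le\alpha_+$ and $\|Az\|\ge\alpha_-\|z\|$ for all $z$ with at most $(\delta-c)n$ nonzero entries.

*Proof.* The norm bound is standard. For a fixed unit vector, $\mathbb P(\|Az\|\le2\alpha_-)\le(C\alpha_-)^m$. The sparse unit vectors have an $(\alpha_-/\alpha_+)$-net with at most $2^n(3\alpha_+/\alpha_-)^{(\delta-c)n}$ points. The union bound tends to zero when $\alpha_-$ is small enough. ∎

**Lemma 2.4** (Zhang [20, Theorem 2.1], noiseless case). Let $b=Ax$ and $\|A\|\le\alpha_+$. Start OMP from an index set $T$ and put $u=|T^*\setminus T|$. There is a constant $C_Z$, depending only on $\alpha_+/\alpha_-$, with the following property. If $\|Az\|\ge\alpha_-\|z\|$ for all $z$ with at most $|T\cup T^*|+C_Zu$ nonzero entries, then OMP returns $x$ within $C_Zu$ iterations.

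### 2.1. The ITP-C iteration

Given $x^k$ and $r^k=b-Ax^k$, ITP-C [19] forms $z^k=x^k+vA^\top r^k$ with a step size $v>0$. Its active set is $\{i:|z_i^k|>v\lambda_k\}$ whenever this set is nonempty. The least-squares fit on that set is accepted if it passes a descent check.

Suppose $x^k$ is a least-squares fit on $T_k$. Then a new index enters when $|A_i^\top r^k|>\lambda_k$, and an old index stays when $|x_i^k|>v\lambda_k$. Omitting the check and letting $v\downarrow0$ gives the method studied here.

## 3. The forward pursuit algorithm

### 3.1. Thresholding and continuation

**Algorithm 1 (forward thresholding pursuit).** Start with $T_0=\emptyset$ and $r^0=b$. For $k=0,1,\dots$:

1. Choose $\lambda_k$ as a function of the correlations $A^\top r^l$ and norms $\|r^l\|$, $l\le k$.
2. Set $J_k=\{i\notin T_k:|A_i^\top r^k|>\lambda_k\}$ and $T_{k+1}=T_k\cup J_k$. Stop if $|T_{k+1}|\ge m$.
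3. Let $x^{k+1}$ be the least-squares fit on $T_{k+1}$ and put $r^{k+1}=b-Ax^{k+1}$. Stop if $r^{k+1}=0$.

Geometric continuation takes $\lambda_k=\lambda_0\gamma^k$. StOMP takes $\lambda_k$ proportional to $\|r^k\|/\sqrt m$. We call the continuation *slow* if $1\le|J_k|\le q_n$ for all $k$, where $q_n=o(n)$. OMP is the case $q_n=1$.

### 3.2. Exact Brownian representation

We treat the noise as a coordinate $x_0=\sigma\sqrt m$ that is never selected. Define
$$I_k=\{0,\dots,n\}\setminus T_k,\quad V_k=\|x_{I_k}\|^2,\quad \tau_k=\frac{\|b\|^2}{\|r^k\|^2},\quad Y^k=\frac{\sqrt m\,\tau_k}{\|b\|}A^\top r^k.$$

**Theorem 3.1.** The process $(\|b\|,T_k,\tau_k,Y^k)$ can be realized with independent standard Brownian motions $B_0,\dots,B_n$ so that the following holds while $V_k>0$ and $|T_k|<m$. For every unselected index $i$,
$$Y_i^k=M_kx_i+B_i(\tau_k),\qquad M_k=\frac{\sqrt m\|b\|-\sum_{j\in I_k}x_jB_j(\tau_k)}{V_k}.\tag{3.1}$$
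Moreover, if $V_{k+1}>0$ and $|T_{k+1}|<m$, then
$$\tau_{k+1}-\tau_k=\frac{\|Y^k_{J_k}\|^2+\langle x_{J_k},Y^k_{J_k}\rangle^2/V_{k+1}}{\chi_k^2},\tag{3.2}$$
where, given the past, $\chi_k^2$ is chi-square with $m-|T_{k+1}|$ degrees of freedom.

*Proof.* Write $\epsilon=\sigma g$ and $G=[g,\sqrt mA]$. Then $G$ is standard Gaussian and $Gx=\sqrt m\,b$, with $x_0$ included in $x$.

The vector $y^k=\tau_kr^k/\|b\|$ is the shortest vector satisfying $\langle y,b\rangle=\|b\|$ and $G_{T_k}^\top y=0$. It lies in $L_k=\operatorname{span}(b,G_{T_k})$, and $\|y^k\|^2=\tau_k$. Extend $Y^k$ to the coordinate $0$ by $Y^k=G^\top y^k$. Then
$$\langle x_{I_k},Y^k_{I_k}\rangle=\sqrt m\|b\|.\tag{3.3}$$

We prove the following by induction. Given the history, $b$, $G_{T_k}$ and the projection of $G$ onto $L_k$, the matrix $H=P_{L_k^\perp}G_{I_k}$ has, in an orthonormal basis of $L_k^\perp$, independent rows that are standard Gaussian on $x_{I_k}^\perp$. For $k=0$ this follows by conditioning on $Gx$. That conditioning also shows that $Y^0$ is a standard Gaussian vector plus a multiple of $x$.

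Write $J=J_k$ and $I=I_{k+1}$. Both are determined by the conditioning. Orthogonal decomposition of each row gives
$$H_I=-H_Jx_Jx_I^\top/V_{k+1}+\widetilde H,$$
where $\widetilde H$ is independent of $H_J$ and has rows that are standard Gaussian on $x_I^\perp$. The $m-|T_k|-1$ rows of $H_J$ have inverse covariance $\mathrm{Id}+x_Jx_J^\top/V_{k+1}$.

The increment $d=y^{k+1}-y^k$ is the shortest vector in $L_k^\perp$ with $H_J^\top d=-Y_J^k$. Hence
$$d=-H_J(H_J^\top H_J)^{-1}Y_J^k,\qquad \tau_{k+1}-\tau_k=\|d\|^2.$$
For a $q\times q$ Wishart matrix $\mathcal W$ with $N$ degrees of freedom and scale $\Sigma$, the ratio $v^\top\Sigma^{-1}v/v^\top\mathcal W^{-1}v$ has law $\chi^2_{N-q+1}$ [13, Section 3.2]. This gives (3.2).

Next, $Y_I^{k+1}-Y_I^k=H_I^\top d$ equals $\widetilde H^\top d$ plus a multiple of $x_I$. Up to such a multiple it has law $\mathcal N(0,\|d\|^2\mathrm{Id})$, so it can be realized as $B_I(\tau_{k+1})-B_I(\tau_k)$. Identity (3.3) determines the multiple and gives (3.1).

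Finally, $L_{k+1}=L_k\oplus\operatorname{span}H_J$. Given $H_J$, the projections of $\widetilde H$ onto $\operatorname{span}H_J$ and its orthogonal complement are independent. This completes the induction. ∎

For a fixed number of iterations, the limit is an explicit recursion.

**Corollary 3.2.** Let each $\lambda_k$ be a fixed positive continuous function of $\|r^l\|/\sqrt m$, $l\le k$. Put $\hat\tau_0=1$ and $\hat M_0=\kappa/(\mathbb EX^2+\nu)$, and let $\mathcal A_0$ be the sure event. Let $\hat\lambda_k$ be the value of $\lambda_k$ at the arguments $1/(\hat M_0\sqrt{\hat\tau_l})$. Define
$$\hat Y_k=\hat M_kX+B_{\hat\tau_k},\qquad \mathcal J_k=\mathcal A_k\cap\{|\hat Y_k|>\hat M_0\hat\lambda_k\hat\tau_k\},\qquad \mathcal A_{k+1}=\mathcal A_k\setminus\mathcal J_k,$$
$$\hat t_k=1-\mathbb P(\mathcal A_k),\qquad \hat V_k=\nu+\mathbb E[X^2;\mathcal A_k],\qquad \hat M_{k+1}=\hat M_k+\frac{\mathbb E[X\hat Y_k;\mathcal J_k]}{\hat V_{k+1}},$$
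$$\hat\tau_{k+1}=\hat\tau_k+\frac{\mathbb E[\hat Y_k^2;\mathcal J_k]+\mathbb E[X\hat Y_k;\mathcal J_k]^2/\hat V_{k+1}}{\delta-\hat t_{k+1}}.$$
For each fixed $k$ with $\hat t_k<\delta$, we have $(\tau_k,M_k,|T_k|/n,V_k/n)\to(\hat\tau_k,\hat M_k,\hat t_k,\hat V_k)$ in probability.

*Proof.* We have $\sqrt m\|b\|/n\to\kappa$. The empirical law of $(x_i,B_i)$ converges to that of $(X,B)$, together with all moments of the supremum norm on bounded intervals. Suppose the claim holds through step $k$. Then $J_k$ is defined by inequalities with convergent parameters, and their limiting boundaries have probability zero. We can therefore pass to the limit in (3.2) and then in (3.1). The formula for $\hat M_{k+1}$ follows because $B_{\hat\tau_{k+1}}-B_{\hat\tau_k}$ is independent of $(X,\mathcal A_{k+1})$. ∎

## 4. Convergence analysis

From now on the continuation is slow.

### 4.1. A priori properties

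Constants in this subsection are uniform on compact time intervals. Put $a_{\min}=1-\delta$.

**Lemma 4.1.** Every solution has the following properties.

(i) $a\ge a_{\min}$, $a(1)=\infty$ and $V>0$. The function $t$ is Lipschitz and strictly increasing, and $\delta-t(\tau)\ge\delta e^{-(\tau-1)/a_{\min}^2}$.

(ii) $\liminf_{s\uparrow\tau}a(s)=a(\tau)$ for $\tau>1$. In particular, $|Y_S|=a(S)$.

(iii) $M$ is Lipschitz and $V\,dM=\mathbb E[XY_S;S\in d\tau]$.

*Proof.* The left side of (2.1) is nondecreasing, so $t\le\delta$. The density of $Y_\tau$ is at most $1/2$, which gives $1-\delta\le\mathbb P(|Y_\tau|<a(\tau))\le a(\tau)$. Lower semicontinuity gives $|Y_S|\ge a(S)$. Thus (2.1) implies that $t(1)=0$ and $dt\le(\delta-t)a_{\min}^{-2}d\tau$. This proves the bound on $\delta-t$ and forces $a(1)=\infty$. Strict monotonicity then follows from (2.1). The surviving paths form a nonempty open set in the uniform norm, so $V>0$.

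Suppose $\liminf_{s\uparrow\tau}a(s)>y>a(\tau)$. Take a path that stays at zero until just before $\tau$ and then rises linearly to $y$. All nearby paths are absorbed exactly at $\tau$. This contradicts the continuity of $t$ and proves (ii).

Optional stopping gives $\mathbb E[XB_{S\wedge\tau}]=0$. Hence (2.2) reads $MV=\kappa+\mathbb E[XB_S;S\le\tau]$. So $M$ is absolutely continuous, and differentiation gives the identity in (iii). By (2.1), $|\dot M|\le R\delta/(a_{\min}V)$. ∎

Since $M$ is Lipschitz, the Cameron–Martin formula and Hölder's inequality give
$$\mathbb P_x(\mathcal A)\le C\,\mathbb P_{\tilde x}(\mathcal A)^{3/4}\qquad(|x|,|\tilde x|\le R)\tag{4.1}$$
for every event $\mathcal A$ determined by the path of $Y$ on a given compact interval.

**Lemma 4.2.** Fix $\tau_0\in[1,\bar\tau)$ and put $a_0=a(\tau_0)$. Let $u_x$ be the density of $Y_{\tau_0}$ on $\{S>\tau_0\}$ under $\mathbb P_x$. Then $u_x$ is log-concave and vanishes outside $(-a_0,a_0)$. Uniformly in $|x|\le R$:

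(i) $u_x$ is bounded below by a positive constant on each compact subset of $(-a_0,a_0)$;

(ii) as $y\uparrow a_0$, we have $e^{Cy}u_x(y)\to0$ for every $C$, and $-\partial_y\log u_x(y)\to\infty$.

*Proof.* Write $u_x(y)$ as the Gaussian density of $Y_{\tau_0}$ times the survival probability of the bridge ending at $y$. The surviving paths form an open convex set. Log-concavity of Gaussian measures [4] makes $u_x$ log-concave. Openness makes $(x,y)\mapsto u_x(y)$ lower semicontinuous, and positive exactly when $|y|<a_0$. This proves (i).

If $a_0=\infty$, then $u_x$ has uniformly Gaussian tails. Suppose $a_0<\infty$, so that $\tau_0>1$. Let $v\ge u_x$ be the density of $Y_{\tau_0}$ on $\{S>\tau_0-h\}$. It is a Gaussian convolution of a bounded function, so it is $Ch^{-1/2}$-Lipschitz. Averaging (4.1) over $\tilde x\sim\pi$ gives
$$\int_{a_0}^\infty v\le\mathbb P_x(\tau_0-h<S\le\tau_0)\le Ch^{3/4}.$$
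These two bounds imply $v(a_0)\le Ch^{1/8}$. As $h$ is arbitrary, $u_x(y)\to0$ uniformly in $x$ when $y\uparrow a_0$.

In both cases, concavity gives $-\partial_y\log u_x(y)\ge y^{-1}\log(u_x(0)/u_x(y))\to\infty$. ∎

### 4.2. Subsequence convergence

Fix a small $\eta>0$. Let $k_\eta$ be the first $k$ such that
$$V_k\le\eta n,\qquad |T_k|\ge(\delta-\eta)n,\qquad\text{or}\qquad\tau_k\ge1/\eta.$$
Set $S_i=\tau_k$ if $i\in J_k$ for some $k<k_\eta$, and $S_i=\infty$ otherwise. Let $\mu_n$ be the empirical law of $(x_i,B_i,S_i)$, $1\le i\le n$, on $[-R,R]\times C[0,2/\eta]\times[1,\infty]$. Let $M^n$ equal $M_k$ on $[\tau_k,\tau_{k+1})$, and keep it constant after $\tau_{k_\eta}$.

**Proposition 4.3.** Every subsequence has a further subsequence along which the following holds almost surely. The triples $(\tau_{k_\eta},M^n,\mu_n)$ are relatively compact. For every limit $(\bar\tau,M,\mu)$ there is a solution $(M,a)$ on $[1,\bar\tau)$ such that $\mu$ is the law of $(X,B,S)$, and
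$$V(\bar\tau-)=\eta,\qquad t(\bar\tau-)=\delta-\eta,\qquad\text{or}\qquad\bar\tau=1/\eta.\tag{4.2}$$

*Proof.* Pass to a subsequence along which the laws of large numbers in the proof of Corollary 3.2 hold almost surely. We may also assume that $x_0\sup|B_0|/n\to0$ and that $\chi_k^2/(m-|T_{k+1}|)\to1$ uniformly in $k<k_\eta$. Fix such an outcome.

Up to the stopping time, $V_k\ge\eta n/2$, so $M_k$ is bounded by (3.1). Since $|J_k|=o(n)$, (3.2) gives, uniformly in $k<k_\eta$,
$$n^{-1}\|Y^k_{J_k}\|^2=(1+o(1))(\delta-|T_k|/n)(\tau_{k+1}-\tau_k).\tag{4.3}$$
Bounded fourth moments make the left side $O(\sqrt{q_n/n})$. Thus the time steps tend to zero.

At least $(1-\delta-o(1))n$ particles survive each step. Every weak limit of the empirical laws of $M_kx_i+B_i(\tau_k)$ has density at most $1/2$. Hence, for large $n$, every selected particle has $|Y_i^k|\ge a_{\min}/2$. Now (4.3) yields
$$|T_l|-|T_k|\le Cn(\tau_l-\tau_k).$$
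With (3.1), this makes $M^n$ asymptotically equicontinuous. The measures $\mu_n$ are tight because their $(x,B)$-marginals converge. In any limit, $M$ is continuous and $S$ has no finite atoms. Summing (4.3) and passing to the limit gives (2.1), and (3.3) gives (2.2). The stopping rule gives (4.2).

It remains to identify $S$ as a hitting time. The algorithm removes the largest particles. Therefore, for each $c>0$, the open set of pairs
$$\{S<S',\ |Y'_S|>|Y_S|+c\}$$
has $\mu_n\otimes\mu_n$-measure zero for large $n$. It thus contains no pair of points of $\operatorname{supp}\mu$. Define
$$a(\tau)=\sup_{\operatorname{supp}\mu}|Y_\tau|\mathbf 1_{\{S>\tau\}}.$$
This function is positive and lower semicontinuous. On $\operatorname{supp}\mu$ we have $|Y_\tau|\le a(\tau)$ for $\tau<S$, and $|Y_S|\ge a(S)$ if $S<\bar\tau$. So $S$ lies between the first time that $|Y|\ge a$ and the first time that $|Y|>a$.

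If these two times differ, then $\max_{[1,\tau]}(\pm Y-a)=0$ for some rational $\tau$ and some sign. Each such maximum is $\pm B_1$ plus an independent variable, so this has probability zero. ∎

### 4.3. Global convergence via uniqueness

**Proposition 4.4.** Any two solutions coincide on their common interval.

*Proof.* Primes refer to the second solution, and $\Delta$ denotes the first quantity minus the second. Put
$$d_x(\tau)=\mathbb E_x\big[(1+|B_\tau|)\,|\mathbf 1_{\{S>\tau\}}-\mathbf 1_{\{S'>\tau\}}|\big],\qquad d(\tau)^2=\int d_x(\tau)^2\,\pi(dx).$$
The function $d$ is continuous and $d(1)=0$. Subtracting the two versions of (2.2) gives
$$|\Delta M|+|\Delta t|+|\Delta V|\le Cd.\tag{4.4}$$
By Lemma 4.2, $a$ is the edge of the support of the surviving density. So $a=a'$ wherever $d=0$.

Suppose $d=0$ on $[1,\tau_0]$. It suffices to prove that $d=0$ on $[\tau_0,\tau_0+h]$ for some $h>0$. The two solutions share $a_0$ and the densities $u_x$ of Lemma 4.2. Shift time so that $\tau_0=0$, put $d_*=\sup_{[0,h]}d$, and fix a horizon $\theta\le h$. Constants below do not depend on $h$, $\theta$ or the type.

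*Step 1: testing the two equations.* Let
$$\varphi=\frac{2(a-a')}{a+a'}\in[-2,2].$$
Use the limiting value if one barrier is infinite, and zero if both are. Give absorption in the first system the payoff $XY_S\,\Delta M(S)-Y_S^2\,\varphi(S)$. Define the payoff in the second system by exchanging the two solutions.

Let $\mathcal P$ be the sum of the two expected payoffs from absorption in $(0,\theta]$. By (2.1) and Lemma 4.1(iii),
$$\mathcal P=\int_0^\theta\big[\Delta M\,(V\dot M-V'\dot M')+\varphi\,\Delta t\big]ds\le Cd_*^2+Cd_*\int_0^\theta|\varphi|\,ds.\tag{4.5}$$
Here we integrated $V\Delta M\,\Delta\dot M$ by parts and used (4.4).

At the upper barrier, the payoffs for type $x$ are
$$\omega=a(x\Delta M-a\varphi),\qquad \omega'=-a'(x\Delta M-a'\varphi).$$
Reflection turns a lower exit of type $x$ into an upper exit of type $-x$. We therefore consider upper exits only and integrate types against $\bar\pi$, the sum of $\pi$ and its reflection.

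*Step 2: a one-sided energy estimate.* Fix a smooth nondecreasing function $w\ge a_{\min}/2$ with bounded first two derivatives and with $w(y)=y$ for $y\ge a_{\min}$. There is $C_1$ such that $w(y-v)\ge w(y)/(1+C_1v)$ for $v\ge0$. Set
$$\ell=1/(2a_{\min}),\qquad \Lambda=\max\{8C_1,\,32\ell+16\},\qquad N=M-M(0),\qquad N'=M'-M(0).$$
A particle has position $y+W_s+xN(s)$, where $W$ is a Brownian motion. We call $y+W_s$ its *free position*. The free position is the same in both systems.

Ignore the lower barriers in this step. Take $s_0\le\theta$ and a level $z$ below both $a-xN$ and $a'-xN'$ at time $s_0$. Start particles at time $s_0$ with free positions of density
$$f_z(y)=e^{\Lambda(z-y)}\mathbf 1_{\{y<z\}},$$
all driven by one Brownian motion with $W_{s_0}=0$. The particle $y<z$ is absorbed by time $s$ exactly when $y\ge\beta(s)$, where
$$\beta(s)=z\wedge\min_{[s_0,s]}(a-xN-W).$$
This function is continuous by Lemma 4.1(ii) and lower semicontinuity. Put
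$$P=e^{\Lambda(z-\beta)},\qquad F=(P-1)/\Lambda,\qquad Z=\beta+xN+W.$$
Then $F$ is the absorbed mass. We have $Z\le a$, with equality $dF$-almost everywhere. Define the primed quantities in the same way and put $D=\beta-\beta'$.

We claim that, for small $h$ and $dF$-almost everywhere,
$$w(Z\wedge Z')\,\frac2\Lambda\big(1-e^{\Lambda D/2}\big)\le\omega-c\,a\varphi^2+Ca\,d_*^2.\tag{4.6}$$
Put $\xi=x\Delta M$. At these times $\Delta a\le Z-Z'=D+\xi$. Introduce
$$e_\ell(v)=\begin{cases}-v-\ell v^2,&v\ge0,\\ -v/(1-\ell v),&v<0,\end{cases}\qquad g(v)=\max\{v,-1\}^2.$$
The function $e_{2\ell}$ is decreasing and has a Lipschitz derivative. Also $e_\ell-e_{2\ell}\ge cg$ and $|1+\partial_ve_{2\ell}|\le C\sqrt g$. The definition of $\varphi$ gives $-a\varphi\ge e_\ell(\Delta a)$ and $\varphi^2\le Cg(\Delta a)$. Taylor's formula and Young's inequality now yield
$$\frac\omega a\ge\xi+e_\ell(\Delta a)\ge e_{2\ell}(\Delta a-\xi)+c\,g(\Delta a)-C\xi^2\ge e_{2\ell}(D)+c\varphi^2-C\xi^2.$$

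It remains to bound the left side of (4.6), divided by $a$, by $e_{2\ell}(D)+C\xi^2$. If $D<0$, that quantity is at most $|D|/(1+\Lambda|D|/4)\le e_{2\ell}(D)$. If $D\ge0$, take $h$ so small that $C_1|\xi|\le1/2$. Since $w(Z\wedge Z')/a\ge(1-C_1|\xi|)/(1+C_1D)$, the quantity is at most
$$-(1-C_1|\xi|)\frac{D+\Lambda D^2/4+\Lambda^2D^3/24}{1+C_1D}\le-(1-C_1|\xi|)\Big(D+\frac{\Lambda D^2}8\Big)\le e_{2\ell}(D)+C\xi^2.$$
This proves (4.6). The symmetric inequality holds $dF'$-almost everywhere.

Consider the energy
$$\Psi=\frac2{\Lambda^2}\,w(Z\wedge Z')\big(\sqrt P-\sqrt{P'}\big)^2.$$
Differentiating its last factor produces the left side of (4.6) times $dF$, and the symmetric term times $dF'$. The process $Z\wedge Z'-W$ has finite variation, with increments at most $C\,ds$. As $w$ is nondecreasing, differentiating the factor $w$ contributes at most $C\Psi\,ds$ plus a martingale. All quantities are bounded by $C\exp(C|z|+C\sup|W|)$, so we may take expectations in Itô's formula.

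With integrals over $[s_0,\theta]$, define
$$Q(s_0,z)=\mathbb E\int(\omega\,dF+\omega'dF'),\qquad K(s_0,z)=C\,\mathbb E\Big[d_*^2\int(a\,dF+a'dF')+\int\Psi\,ds\Big].$$
We have proved
$$Q+K\ge\mathbb E\Psi_\theta+c\,\mathbb E\int a\varphi^2\,dF\ge0.\tag{4.7}$$

*Step 3: distant starting points.* By Lemma 4.2, choose $y_1\in(a_{\min}/2,a_0)$ such that $-\partial_yu_x\ge(\Lambda+1)u_x$ on $(y_1,a_0)$ for all $|x|\le R$. Fix $y_0\in(y_1,a_0)$ and put
$$r=y_0-y_1,\qquad \mathcal I=[y_0-r/2,\,y_0-r/4].$$
For small $h$, both upper barriers for the free position stay above $y_0$, and both lower barriers stay below zero.

Let $k(\zeta,s)=\zeta(2\pi s^3)^{-1/2}e^{-\zeta^2/(2s)}$ be the Brownian first-passage density. Suppose a nonnegative function $U$ satisfies
$$U(s,z)=\int_s^\theta k(y_0-z,\tilde s-s)\,U(\tilde s,y_0)\,d\tilde s\qquad(z<y_0).\tag{4.8}$$
For $\zeta\ge r$ and $j\le2$, we have $|\partial_\zeta^jk(\zeta,\tilde s-s)|\le Ce^{-r^2/(4\tilde s)}$. For $\zeta\in[r/4,r/2]$, we have $k(\zeta,\tilde s)\ge ce^{-r^2/(8\tilde s)}$. Consequently
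$$\sup_{s\le\theta,\ z\le y_1}|\partial_z^jU(s,z)|\le Ce^{-r^2/(8h)}\int_{\mathcal I}U(0,z)\,dz,\qquad j=0,1,2.\tag{4.9}$$
Nothing accrues in $Q$ or $K$ before $z+W$ reaches $y_0$. By the strong Markov property, both $K$ and $Q+K$ satisfy (4.8).

Fix a smooth cutoff $\chi$ equal to zero on $(-\infty,0]$ and one on $[a_{\min}/2,\infty)$. Put
$$p_x=-\partial_y(\chi u_x)-\Lambda\chi u_x.$$
Lemma 4.2 gives $\chi u_x=\int f_z\,p_x(z)\,dz$. Since $u_x$ is bounded and unimodal, $\int|p_x|\le C$. On $(y_1,a_0)$ we have $p_x\ge u_x$, and in particular $p_x\ge c$ on $\mathcal I$.

For a quantity started at $(0,z)$, write $\langle\cdot\rangle_x=\int_{y_1}^{a_0}(\cdot)\,p_x(z)\,dz$. The density $\langle f_z\rangle_x$ equals $u_x(y)$ above $y_1$ and $u_x(y_1)e^{\Lambda(y_1-y)}$ below it. Hence
$$u_x\le C\langle f_z\rangle_x.\tag{4.10}$$
Define
$$\mathcal E_x=\langle\mathbb E\Psi_\theta\rangle_x,\qquad \mathcal D_x=\Big\langle\mathbb E\int a\varphi^2\,dF\Big\rangle_x.$$
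These are finite by Lemma 4.2(ii). Omitting the subscript $x$ from $\mathcal E_x$, $\mathcal D_x$ or $\langle\cdot\rangle_x$ means integration against $\bar\pi$. By (2.1), Cauchy–Schwarz and (4.10),
$$\int_0^\theta|\varphi|\,ds\le C\,\mathbb E[Y_S^2|\varphi(S)|;0<S\le\theta]\le C\sqrt{\mathcal D}.\tag{4.11}$$

*Step 4: restoring the lower barriers.* Let $H(s,y)$ be the expected payoff $\omega$, up to time $\theta$, of one particle started at free position $y$ at time $s$, with the lower barrier ignored. Define $H'$ using $\omega'$. Below $y_0$ both functions solve the backward heat equation, and
$$H+H'=\partial_zQ-\Lambda Q.$$
Put $\mathcal LH=\partial_y\chi\,\partial_yH+\frac12(\partial_y^2\chi)H$.

By the strong Markov property, the true upper-exit payoff is $\int u_xH(0,\cdot)$ minus the expectation of $H$ at lower exits. Compute that expectation by applying Itô's formula to $(1-\chi)H$. The true upper-exit payoff becomes
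$$\int\chi u_xH(0,y)\,dy+\int_0^\theta\mathbb E_x\big[\mathcal LH(s,Y_0+W_s);S>s\big]ds.$$
Add the corresponding formula for the second system. The first terms sum to $\int Q(0,z)p_x(z)\,dz$. The remaining integrand is
$$\mathcal L(H+H')\,\mathbf 1_{\{S'>s\}}+\mathcal LH\,\big(\mathbf 1_{\{S>s\}}-\mathbf 1_{\{S'>s\}}\big).$$

Apply (4.9) to $Q+K$ and to $K$. The part $z\le y_1$ of the first term, together with the term $\mathcal L(H+H')$, is at most $Ce^{-r^2/(8h)}\langle Q+2K\rangle_x$ in absolute value.

Next apply (4.9) to the expected payoffs for the positive and negative parts of $\omega$. Since $|\omega|\le Cad_*+a^2|\varphi|$, (4.10) and Cauchy–Schwarz give $\sup|\mathcal LH|\le C(d_*+\sqrt{\mathcal D_x})$.

Integrate over types and use Cauchy–Schwarz once more. For small $h$,
$$\mathcal P\ge\tfrac12\langle Q+K\rangle-2\langle K\rangle-Cd_*\big(d_*+\sqrt{\mathcal D}\big).\tag{4.12}$$
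Let $\mathcal E_*$ be the supremum of $\mathcal E$ over horizons $\theta\le h$. Then $\langle K\rangle\le Cd_*^2+Ch\mathcal E_*$. Combining (4.5), (4.7), (4.11) and (4.12) gives
$$\mathcal E+\mathcal D\le Cd_*^2+Cd_*\sqrt{\mathcal D}+Ch\mathcal E_*.$$
Young's inequality and a supremum over $\theta$ yield, for small $h$,
$$\mathcal E_*\le Cd_*^2.\tag{4.13}$$

*Step 5: the reverse inequality.* Suppose a particle survives to time $\theta$ in exactly one system. Then, on at least one side, it has met the barrier of one system and not that of the other. For the upper side, its starting point lies between $\beta(\theta)$ and $\beta'(\theta)$.

The $f_z$-mass of this interval, weighted by $1+|y+W_\theta|$, is at most $C(1+|Z\wedge Z'|)\,|P-P'|$. Use (4.10), the bound $|P-P'|\le C\sqrt{\Psi\,(P\vee P')}$, and Cauchy–Schwarz. We obtain
$$d_x(\theta)^2\le C(\mathcal E_x+\mathcal E_{-x})\sup_{|\tilde x|\le R}\Big\langle\mathbb E\big[(1+|Z\wedge Z'|)^2(P\vee P');\ P\vee P'>1\big]\Big\rangle_{\tilde x}.$$

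The last factor tends to zero with $h$. Indeed, the expectation is at most $Ce^{Cz}$. By Lemma 4.2(ii) and integration by parts, the range $z>y_2$ contributes uniformly little when $y_2$ is close to $a_0$. For $z\le y_2$, lower semicontinuity of the barriers shows that the probability of reaching either barrier within time $h$ tends to zero uniformly.

Thus $d_*^2\le o(1)\,\mathcal E_*$ as $h\to0$. With (4.13), this forces $d_*=0$ for small $h$. ∎

We can now identify the limit of the algorithm.

**Theorem 4.5.** Under Assumption 2.1, equations (2.1)–(2.2) have a unique maximal solution, defined on an interval $[1,\tau_*)$. Put $t_*=t(\tau_*-)\le\delta$. Then $t_*=\delta$ or $V(\tau_*-)=0$.

Run Algorithm 1 with any slow continuation. Fix $\tau<\tau_*$, and let $k$ be the first iteration with $|T_k|\ge t(\tau)n$. Then, in probability,
$$\frac{\|r^k\|^2}{\|b\|^2}\to\frac1\tau,$$
and the empirical law of $(x_i,\mathbf 1_{\{i\in T_k\}})$ converges weakly to the law of $(X,\mathbf 1_{\{S\le\tau\}})$.

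*Proof.* Proposition 4.3 provides a solution. By Proposition 4.4, all solutions are restrictions of one maximal solution.

Given $\tau<\tau_*$, choose $\eta$ so small that (4.2) forces $\bar\tau>\tau$. Every limit in Proposition 4.3 then agrees with the maximal solution beyond time $\tau$. Since $t$ is strictly increasing, the stated convergence follows.

Suppose $V(\tau_*-)>0$. If $\tau_*$ were finite, Lemma 4.1(i) would exclude all three alternatives in (4.2) for small $\eta$. So $\tau_*=\infty$, and (2.2) gives $|M(\tau)|\le C\sqrt\tau$. By (2.1) and Cauchy–Schwarz,
$$\tau(\delta-t_*)\le\mathbb E[Y_S^2;\tau<S\le2\tau]\le C\tau\sqrt{t(2\tau)-t(\tau)}.$$
Dividing by $\tau$ and letting $\tau\to\infty$ gives $t_*=\delta$. ∎

In particular, all slow continuation rules have the same limiting trajectory as OMP.

### 4.4. Finite support identification and exact recovery

**Theorem 4.6.** Suppose Assumption 2.1 holds with $\sigma=0$, and $|T^*|/n\to\mathbb P(X\ne0)$. Consider either of the following:

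- OMP;
- a slow continuation with $q_n\log n=o(n)$, when the nonzero entries of $x$ are bounded away from zero.

Then the following statements hold.

(i) If $t_*<\delta$, the algorithm returns $x$ exactly with high probability. The size of its final active set, divided by $n$, converges to $t_*$ in probability.

(ii) If $t_*=\delta$, then for every $c>0$, with high probability no iterate with $|T_k|\le(1-c)m$ equals $x$. If also $V(\tau_*-)>0$, then with high probability no iterate equals $x$.

*Proof.* At the iteration specified in Theorem 4.5, the residual is nonzero and
$$|T^*\setminus T_k|/n\to\mathbb P(X\ne0,\,S>\tau).\tag{4.14}$$
Thus recovery requires at least $(t_*-o(1))n$ indices. This proves the first assertion of (ii).

If $V(\tau_*-)>0$, the limit in (4.14) is at least $V(\tau_*-)/R^2$ for every $\tau$. When $t(\tau)$ is close to $\delta$, this gives $|T_k\cup T^*|>m$. No later iterate can equal $x$, which completes (ii).

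Now let $t_*<\delta$. Then $V(\tau_*-)=0$, so the limit in (4.14) tends to zero as $\tau\uparrow\tau_*$. Apply Lemma 2.3 with $c=(\delta-t_*)/2$. By choosing $\tau$, we make $u_0=|T^*\setminus T_k|$ an arbitrarily small fraction of $n$. For OMP, Lemma 2.4 gives recovery after at most $C_Zu_0$ further iterations.

For the second class of rules, consider a later iteration with $|T\cup T^*|\le(\delta-c)n$. Put $U=T^*\setminus T$ and $u=|U|\ge1$. Then
$$\alpha_-\|x_U\|\le\|r\|\le\alpha_+\|x_U\|,\qquad \|r\|^2=\langle A_U^\top r,x_U\rangle.$$
Hence $\|r\|^2$ is comparable to $u$, and $\|A_U^\top r\|\ge\alpha_-\|r\|$. The admitted set $J$ consists of the largest correlations. Therefore $\|r\|^2$ decreases by at least
$$\|A_J^\top r\|^2/\alpha_+^2\ge(\alpha_-/\alpha_+)^2\,\|r\|^2\min\{1,|J|/u\}.$$
Iterations with $|J|<u$ admit at most $Cu_0$ indices in total. There are $O(\log n)$ iterations with $|J|\ge u$. So at most $Cu_0+o(n)$ further indices are admitted. For small $u_0/n$, the condition on $|T\cup T^*|$ therefore persists until the support is covered, and the least-squares fit then equals $x$.

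Letting $\tau\uparrow\tau_*$ proves (i) in both cases. ∎

## 5. The two phases

The success of $\ell_1$ minimization does not depend on the magnitudes of the nonzero entries. The number $t_*$ does, as the next result shows.

**Proposition 5.1.** Let $\sigma=0$, fix $\delta\in(0,1)$, and put $\rho=\mathbb P(X\ne0)$.

(i) For every fixed bounded law of the nonzero entries, $t_*<\delta$ when $\rho$ is small, and $t_*=\delta$ when $\rho<\delta$ is close enough to $\delta$.

(ii) Fix any $\rho\in(0,\delta)$. If $\log|X|$ is uniform on $[-L,0]$ given $X\ne0$, then $t_*\to\rho$ as $L\to\infty$.

*Proof.* (i) The first claim follows from Lemmas 2.3 and 2.4 and Theorem 4.6.

For $\rho\in[\delta/2,\delta]$, the bounds of Lemma 4.1 hold uniformly on a fixed initial interval. There (2.1) and a fourth-moment bound give $t\ge c$ at the right endpoint. By (4.1), a particle of type zero is absorbed by then with probability at least $c'>0$. If $t_*<\delta$, all nonzero types are eventually absorbed, so $t_*\ge\rho+(1-\rho)c'$. This is impossible for $\rho$ close to $\delta$.

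(ii) Use Lemma 2.3 with $c_0=(\delta-\rho)/3$, and put $f(\tau)=\mathbb P(X=0,\,S\le\tau)$. As long as $f(\tau)\le c_0$, Theorem 4.5 and the inequality $\|r\|\ge\alpha_-\|x_{T^c}\|$ give
$$V(\tau)\le V(1)/(\alpha_-^2\tau).$$
The amplitude law satisfies $\mathbb E[|X|;|X|\le y]\le y/L$. Hence
$$\mathbb E[|X|;S>\tau]\le\inf_{y>0}\big(y/L+V(\tau)/y\big)=2\sqrt{V(\tau)/L}.$$
By (2.2), $\delta V(1)\le4a^2V/L$. Therefore $a(\tau)^2\ge\delta\alpha_-^2L\tau/4$.

The reflection principle on dyadic time intervals now gives $f(\tau)\le CLe^{-cL}$ for $\tau<\min\{\tau_*,e^{3L}\}$. For large $L$ this bound is below $c_0$, so by continuity it holds on that whole interval.

Near the end of the interval, $\mathbb P(X\ne0,\,S>\tau)\le e^{2L}V(\tau)\le Ce^{-L}$. Here we use that $V(\tau_*-)=0$ if $\tau_*$ is finite. By Lemma 2.4, OMP finishes with at most $(\rho+CLe^{-cL})n$ indices. Theorem 4.6 gives $t_*\to\rho$. ∎

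At every sampling ratio, a sufficiently wide but fixed range of amplitudes thus takes OMP beyond the Donoho–Tanner curve and arbitrarily close to $m=s$. No fixed bounded amplitude law reaches $m=s$.

## 6. Conclusion

For Gaussian matrices and bounded signals in the proportional regime, forward thresholding pursuit is exactly a system of Brownian particles with selection. Under slow continuation, including OMP, it converges to the unique solution of (2.1)–(2.2). That solution gives the residual and the composition of the active set along the path. Without noise, it also gives the limiting number of OMP iterations needed for exact recovery.

Some questions remain. We have not proved that the region $\{t_*<\delta\}$ is monotone in $\delta$, and we have not computed its boundary numerically. When $t_*=\delta$ and $V(\tau_*-)=0$ hold together, Theorem 4.6 does not decide whether recovery occurs during the last $o(n)$ selections. Unbounded amplitudes, structured matrices, and the deletion step and descent check of ITP-C require further work.
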